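# Reweighted Atomic-Norm Minimization Needs Order $\Delta^{-2}$ Iterations to Resolve an Antiphase Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted atomic-norm minimization (RAM) was introduced by Yang and Xie to separate frequencies that are too close for atomic norm minimization. It solves one semidefinite program per iteration. This paper determines how fast its resolution can grow with the number of iterations on a basic example: $N\ge5$ complete, noiseless samples of two sinusoids of equal amplitude and opposite phase, separated by $\Delta$. For fixed $N$ and the standard initialization, every regularization schedule needs $\Omega(\Delta^{-2})$ iterations before any estimated frequency comes within $\Delta/4$ of a true one. A signal-dependent schedule attains this order. If the regularization parameter is halved indefinitely, sufficiently close pairs are never resolved. For signals made of $N/5$ equispaced pairs, the lower bound is $c(N\Delta)^{-2}$ with an absolute constant $c$.

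## 1. Introduction

Atomic norm minimization (ANM) estimates the frequencies of a sum of sinusoids by convex optimization, without a grid. With sufficiently many regularly spaced samples, $N$ say, it is exact at separation about $4/N$ [1], and a similar guarantee holds for random subsamples [2]. Some separation is necessary. Two close spikes of opposite sign already defeat ANM [3], and larger configurations do so at nearly $2/N$ [4]. To go below this limit, Yang and Xie [5, 6] combined the log-det heuristic [7] with the reweighting idea of [8]. Their algorithm, RAM, repeatedly solves a weighted ANM problem. The weights come from the Capon spectrum of the previous estimate, regularized by a parameter $\epsilon$ that is gradually lowered. They observed that closer frequencies take more iterations.

To our knowledge, no bound on this number in terms of the separation has been published. Rates are known for iteratively reweighted least squares applied to the convex $\ell_1$ and nuclear norm problems [9, 10], and so are examples of failure [11]. Closest in spirit is Krämer's observation [12] that log-det least squares iterations can stall when the smoothing decays too fast. These works treat other algorithms and do not involve a frequency separation. Bounds on two-point resolution such as [13] concern noise, whereas our obstruction occurs with exact data.

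In this paper, we solve the RAM iteration in closed form for a pair of sinusoids in opposite phase. For fixed $N$, the estimated frequencies can approach the pair no faster than $j^{-1/2}$ in $j$ iterations, however $\epsilon$ is chosen, and this exponent is attained. The number of semidefinite programs is thus exponential in $\ln(1/\Delta)$. The closed form uses the classical extremal polynomials of Bernstein and Szegő [14, 15]. The main new ingredient is a potential function of the estimated frequencies that one iteration can raise by at most a constant.

## 2. Preliminary Results

### 2.1 Problem Formulation

Let $n=N-1$, $m=\lfloor n/2\rfloor$ and $\boldsymbol a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi nf}]^T$ for $f\in(-\frac12,\frac12]$. We observe every entry of
$$y_k=\sin\big(\pi\Delta(k-n/2)\big),\qquad k=0,\dots,n,\qquad 0<\Delta<\tfrac12. \tag{1}$$
This signal has the two frequencies $\pm\Delta/2$, with opposite amplitudes at the center of the window. For $N\ge4$ this is its unique sparsest decomposition.

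A *schedule* is any sequence of positive numbers $\epsilon_0,\epsilon_1,\dots$. It need not be monotone and may depend on $\boldsymbol y$. RAM starts from $T_0=0$ and computes
$$T_{j+1}\in\arg\min_{T\succeq0\text{ Toeplitz}}\ \operatorname{tr}(R_j^{-1}T)+\boldsymbol y^HT^{-1}\boldsymbol y,\qquad R_j=T_j+\epsilon_jI. \tag{2}$$
For singular $T$, the last term uses the pseudoinverse and is $+\infty$ if $\boldsymbol y$ is outside the range of $T$. The first iteration is ANM.

Every positive semidefinite Toeplitz matrix is a nonnegative combination of matrices $\boldsymbol a(f)\boldsymbol a(f)^H$, uniquely so when it is singular. The frequencies appearing in $T_j$ are the estimates. Replacing $\boldsymbol y$ by $\gamma\boldsymbol y$ and $\epsilon_j$ by $|\gamma|^2\epsilon_j$ does not change them.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $N$ unless stated otherwise.

### 2.2 Polynomials on the Real Line

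Put $u=\cot\pi f$ and $\boldsymbol b(u)=(u-i)^n\boldsymbol a(f)$. The entries $(u+i)^k(u-i)^{n-k}$ of $\boldsymbol b$ form a basis of the space $\mathcal P_n$ of polynomials of degree at most $n$. The true frequencies lie at $\pm U$, where $U=\cot(\pi\Delta/2)$.

In the proofs we scale (1) to
$$\boldsymbol y=\frac{\boldsymbol b(U)-(-1)^n\boldsymbol b(-U)}{2U^{n-1}},\qquad\text{and write}\qquad \mathsf y(q)=\frac{q(U)-(-1)^nq(-U)}{2U^{n-1}}. \tag{3}$$
This vector has a finite nonzero limit as $U\to\infty$.

We have $I=\int\boldsymbol b\boldsymbol b^Hd\nu$ for $d\nu=\pi^{-1}(1+u^2)^{-n-1}du$. Polynomial norms and inner products without a subscript are those of $L^2(\nu)$.

Let $\mu=\epsilon\nu+\sum_lp_l\delta_{u_l}$, with $p_l\ge0$, be symmetric about zero, and let $R=\int\boldsymbol b\boldsymbol b^Hd\mu$. Denote the monic orthogonal polynomials of $\mu$ by $\phi_0,\dots,\phi_n$, and put $h_k=\|\phi_k\|_\mu^2$. They satisfy
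$$\phi_{k+1}=u\phi_k-(h_k/h_{k-1})\phi_{k-1},$$
which for $k=n$ defines $\phi_{n+1}$. Each $\phi_k$ has the parity of $k$, and consecutive ones have real, simple, interlacing zeros. The Christoffel–Darboux formula [14, Ch. 3] gives
$$K(u):=\boldsymbol b^HR^{-1}\boldsymbol b=\max_{q\in\mathcal P_n}\frac{|q(u)|^2}{\|q\|_\mu^2}=\sum_{k=0}^n\frac{\phi_k^2}{h_k}=\frac{\phi_{n+1}'\phi_n-\phi_n'\phi_{n+1}}{h_n}. \tag{4}$$

On the real line, factor
$$h_nK=|E|^2=A^2+B^2,\qquad E=A+iB, \tag{5}$$
where $E$ is monic with zeros in the open lower half-plane and $A,B$ are real polynomials. Then $A$ is monic with the parity of $n$, and $B$ has the opposite parity. By the Hermite–Biehler theorem [16, Ch. VII], $A$ has $n$ simple real zeros, and $A'B>0$ at each of them.

## 3. Resolution versus the Number of Iterations

**Theorem 1.** *For each $N\ge5$ there is $c_N>0$ with the following property. For the signal (1), every schedule and every $1\le j\le(c_N/\Delta)^2$, the iterate $T_j$ is unique, has rank $N-1$, and all its frequencies satisfy*
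$$|f|\ge c_N/\sqrt j .$$
*This remains true if, in forming each $R_j$, the powers in $T_j$ are replaced by arbitrary nonnegative numbers that agree at $f$ and $-f$.*

**Theorem 2.** *For each $N\ge5$ and all sufficiently small $\Delta$, there is a schedule, depending on $N$ and $\Delta$, with the following property. For every $j\ge C\Delta^{-2}$, the iterate $T_j$ for the signal (1) has a frequency within $\Delta e^{-cj\Delta^2}$ of each of $\pm\Delta/2$. Moreover, the estimated line spectrum converges to the true one as a distribution.*

**Theorem 3.** *Fix $N\ge5$ and a schedule with $\sum_jj^{N-1}\epsilon_j<\infty$. Scale (1) so that $\|\boldsymbol y\|_2^2=N$. There is $f_0>0$, depending on $N$ and the schedule, such that for all $\Delta<f_0$ every frequency of every iterate satisfies $|f|\ge f_0$.*

**Corollary 1.** *Let $N=N_0D$ with integers $N_0\ge5$ and $D\ge1$, and let $0<\Delta<1/(2D)$. There is a signal with the $2D$ frequencies $l/D\pm\Delta/2$, $0\le l<D$, with the following property. For every schedule and every*
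$$1\le j\le\Big(\frac{N_0c_{N_0}}{N\Delta}\Big)^2,$$
*every estimated frequency is at distance at least $\Delta/2$ from every true frequency.*

Throughout the range of Theorem 1, all estimates miss the true frequencies by at least $\Delta/2$. Together with Theorem 2, this shows that for fixed $N$ the best schedule takes $\Theta(\Delta^{-2})$ iterations to locate the pair within $\Delta/4$. The lower bound applies in particular to exact recovery. The upper bound asserts convergence, not finite termination.

The implementation in [5] halves $\epsilon$ down to a floor and stops after at most 20 iterations. Theorem 3 shows that removing both the floor and the iteration limit still leaves a positive resolution limit for two sinusoids. Corollary 1 with $N_0=5$ gives a bound uniform in $N$: on those signals, $j$ iterations improve the resolution $1/N$ by a factor of at most $O(\sqrt j)$, with an absolute constant.

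## 4. RAM as a Motion of Zeros

### 4.1 The Iteration in Closed Form

Let $P$ be monic of degree $n$, with simple zeros $u_l$ placed symmetrically in $(-U,U)$. Define
$$\Pi=\frac{P(U)}{U^n}\in(0,1],\qquad g_l=1-\frac{u_l^2}{U^2},\qquad c_l=\frac{\Pi}{g_lP'(u_l)},\qquad L_l=\frac P{u-u_l}. \tag{6}$$
Since $\mathsf y(P)=0$, Lagrange interpolation gives
$$\mathsf y(q)=\sum_lc_lq(u_l)\quad(q\in\mathcal P_n),\qquad \frac{L_l(U)}{P'(u_l)}=U^{n-1}c_l\Big(1+\frac{u_l}U\Big). \tag{7}$$
We call $T=\sum_lp_l\boldsymbol b(u_l)\boldsymbol b(u_l)^H$ *regular* if it has $n$ such nodes and its masses $p_l$ are positive and symmetric.

**Lemma 1.** *Let $R_j=R$ be as in Section 2.2, and suppose the zeros $u_l$ of $A$ lie in $(-U,U)$. Then (2) has a unique minimizer. It is regular, with $P=A$ and $p_l=|c_l|/\sqrt{K(u_l)}$. Furthermore,*
$$\sum_lc_l^2/p_l=\sum_lp_lK(u_l)=\mathsf y(B)/\sqrt{h_n}. \tag{8}$$

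*Proof.* Choose $\boldsymbol x$ with $\boldsymbol x^H\boldsymbol b=B/\sqrt{h_n}$. By (5),
$$\boldsymbol a^HR^{-1}\boldsymbol a-|\boldsymbol x^H\boldsymbol a|^2=\frac{A(u)^2}{h_n(1+u^2)^n},$$
and the value at $f=0$ is $1/h_n>0$. Hence $\operatorname{tr}(R^{-1}T)\ge\boldsymbol x^HT\boldsymbol x$, with equality exactly when $T$ is supported on the zeros of $A$.

Also, $\boldsymbol x^HT\boldsymbol x+\boldsymbol y^HT^{-1}\boldsymbol y\ge2\boldsymbol x^H\boldsymbol y$, with equality exactly when $T\boldsymbol x=\boldsymbol y$. By (7) and the independence of the $\boldsymbol b(u_l)$, both equalities hold exactly when $p_lB(u_l)/\sqrt{h_n}=c_l$ for all $l$. These masses are positive because $c_l$, $A'(u_l)$ and $B(u_l)$ have the same sign. The formulas follow from $|B(u_l)|=\sqrt{h_nK(u_l)}$. ∎

### 4.2 A Potential with Bounded Increments

For a monic real-rooted polynomial that is even or odd, let $v_1\ge v_2\ge\cdots$ be the squares of its positive zeros, followed by zeros. Let $e_k$ be their $k$th elementary symmetric function. Put $w_k=e_k/e_{k-1}$, with $w_k=0$ if $e_k=0$.

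We have $w_1\ge v_1$ and $w_k\le Cv_k$. If $\tilde e_k$ omits the variable $v_l$, Newton's inequalities give
$$\frac{\partial w_k}{\partial v_l}=\frac{\tilde e_{k-1}^2-\tilde e_k\tilde e_{k-2}}{e_{k-1}^2}\in[0,1]. \tag{9}$$

We split an iteration into two moves, $P\to\phi_{n+1}\to A$. Write $\hat v_k=v_k(\phi_{n+1})$.

**Lemma 2.** *Let $P$ be monic and real-rooted, of degree $n$ and with the parity of $n$. Suppose the atoms of $\mu$ are among its zeros. Then*
$$\hat v_k\le\max\{v_k(P),\Lambda\}\quad(1\le k\le m+1),\qquad \Lambda:=\max_{q\in\mathcal P_{n-1}}\frac{\|uq\|^2}{\|q\|^2}.$$

*Proof.* The recurrence makes $\phi_{n+1}$ the characteristic polynomial of a Jacobi matrix with zero diagonal. Order its rows and columns by parity. The off-diagonal block represents multiplication by $u$, in the norm of $\mu$, on the polynomials in $\mathcal P_{n-1}$ with the parity of $n-1$. So the nonzero $\hat v_k$ are the squared singular values of this map.

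The polynomials $q$ in that space that vanish at the positive numbers among $\sqrt{v_1(P)},\dots,\sqrt{v_{k-1}(P)}$ form a subspace of codimension at most $k-1$. On it, $\|uq\|_\mu^2\le\max\{v_k(P),\Lambda\}\|q\|_\mu^2$. The min-max principle completes the proof. ∎

**Lemma 3.** *There are $\omega_1,\dots,\omega_m>0$ and $C$, depending only on $n$, such that $\Phi=\sum_{k=1}^m\omega_kw_k$ satisfies*
$$\Phi(A)\le\Phi(\phi_{n+1})+C\hat v_{m+1}$$
*for every $\mu$ as in Section 2.2.*

Lemma 3 is proved in Appendix A. Informally, in the second move a zero can travel far toward $\pm U$ only if smaller zeros retreat toward the origin.

### 4.3 Proofs of Theorem 1 and Corollary 1

Let $P_0=u^n$, and let $P_{j+1}$ be the polynomial $A$ associated with $R_j$. Suppose that $j=0$, or that $T_j$ is regular with node polynomial $P_j$. Lemma 2 gives $\hat v_k\le v_k(P_j)+\Lambda$ and $\hat v_{m+1}\le\Lambda$. By (9) and Lemma 3, $\Phi(P_{j+1})\le\Phi(P_j)+C$. Hence, as long as the preceding iterates are regular,
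$$v_1(P_j)\le\Phi(P_j)/\omega_1\le Cj. \tag{10}$$
If $Cj<U^2$, Lemma 1 shows that $T_j$ is unique and regular, so the induction continues. Since $U\ge1/(\pi\Delta)$ and $|f|\ge\frac14\min\{1,1/|u|\}$, Theorem 1 follows. The argument used only symmetry and nonnegativity of the powers in $R_j$. ∎

For Corollary 1, let $\boldsymbol y^0$ be (3) with length $N_0$ and separation $D\Delta$, and let $T_j^0$ be its iterates. Take $\boldsymbol y=\sqrt D\,\boldsymbol y^0\otimes\boldsymbol e$, where $\boldsymbol e$ is the first unit vector of $\mathbb C^D$. This signal has the stated frequencies.

If $R_j=R_j^0\otimes I_D$, then $\boldsymbol a(f)^HR_j^{-1}\boldsymbol a(f)$ equals $D$ times the corresponding function of the short problem at $Df$. Repeat the proof of Lemma 1 with $\sqrt D\,\boldsymbol x\otimes\boldsymbol e$. Both equalities hold at $T_{j+1}^0\otimes I_D$. This minimizer is unique because the equality set has $(N_0-1)D<N$ points.

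By Theorem 1, every estimate is therefore at distance at least $c_{N_0}/(D\sqrt j)\ge\Delta$ from every center $l/D$. ∎

Theorems 2 and 3 are proved in Appendix B.

## 5. Conclusion

For an equal-amplitude antiphase pair and a fixed number $N\ge5$ of complete noiseless samples, the best schedule for RAM locates the frequencies in $\Theta(\Delta^{-2})$ iterations. A fixed geometric schedule never locates sufficiently close pairs. Prony's method recovers the same signals directly, so the cost comes from the reweighting rule. Our constant $c_N$ is obtained by compactness. Its dependence on $N$ for a single pair is left open, as are other amplitude ratios and phases.

## Appendix A. Proof of Lemma 3

Write $\phi=\phi_n$ and $\hat P=\phi_{n+1}$, and let $x_l$ be the zeros of $\phi$. Interlacing and (4) give
$$\hat P=(u-F)\phi,\qquad A^2+B^2=(1-F')\phi^2,\qquad F(u)=\sum_{l=1}^n\frac{\eta_l^2}{u-x_l}, \tag{11}$$
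with symmetric weights $\eta_l>0$. We prove the lemma for all such symmetric data $(x_l,\eta_l)$.

Both sides of the inequality are homogeneous of degree two in the data, so assume $\sum_l\eta_l^2=1$. Define $d\in\mathbb R^m$ by $d_k=w_k(A)-w_k(\hat P)$. Call a vector *descending* if it is nonzero and its last nonzero coordinate is negative.

**Claim.** *Every sequence of data has a subsequence along which $d$ converges. If $\hat v_{m+1}\to0$, the limit is descending.*

The claim implies the lemma as follows. It shows that $d$ is uniformly bounded. The limits of $d$ along sequences with $\hat v_{m+1}\to0$ form a compact set of descending vectors. Add the negatives of the coordinate unit vectors to this set. Its convex hull is compact and consists of descending vectors, so it omits zero.

Strict separation gives $\omega$ with $\omega\cdot d<0$ on the hull. In particular, every $\omega_k$ is positive. By the claim, there is then $\delta>0$ such that $\omega\cdot d\le0$ whenever $\hat v_{m+1}\le\delta$. For all other data, $\omega\cdot d\le C\le C\hat v_{m+1}/\delta$.

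To prove the claim, label the positive zeros $x_1>\dots>x_m$. Pass to a subsequence along which the weights converge and the $x_k$ and their ratios converge in $[0,\infty]$. Suppose $x_1,\dots,x_r\to\infty$ and the other positive zeros stay bounded. Write $Q^\sharp(s)=i^{-\deg Q}Q(is)$. By symmetry, $E^\sharp$ has nonnegative coefficients, and $A^\sharp$ is its part with the parity of $n$.

**Step 1: the coordinates $k>r$ converge.** Let $\phi_\circ$ be the monic polynomial whose zeros are the finite limits of the $x_l$, and let $F_\circ=\lim F$. Define $\hat P_\circ$, $E_\circ$ and $A_\circ$ from them by (11) and (5), now allowing real zeros of $E_\circ$.

After division by $x_1^2\cdots x_r^2$, the polynomials $\hat P^\sharp$, $E^\sharp$ and $A^\sharp$ converge to $\hat P_\circ^\sharp$, $E_\circ^\sharp$ and $A_\circ^\sharp$. For $E$, this holds because any limit has modulus $|E_\circ|$ on the real line and no zeros in the upper half-plane. Nonnegativity of the coefficients then fixes the unimodular factor.

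Taking ratios of coefficients, and using $w_k\le Cv_k$ where coefficients vanish, gives
$$d_{r+k}\to w_k(A_\circ)-w_k(\hat P_\circ),\qquad 1\le k\le m-r.$$
These limits are zero if $F_\circ=0$.

**Step 2: their sign when $F_\circ\ne0$ and $\hat v_{m+1}\to0$.** Let $k_*$ count the positive zeros of $\hat P_\circ$ with multiplicity. Then $r+k_*\le m$.

Dividing $\phi_\circ$ by the monic polynomial with a simple zero at each pole of $F_\circ$ leaves a common factor of $\hat P_\circ$, $E_\circ$ and $A_\circ$. Remove it, and call the quotients $\hat P_1$, $E_1$ and $A_1$. The zeros of $\hat P_1$ and $A_1$ are real and simple.

If zero is a pole of $F_\circ$, then $A_1$ is odd and $\hat P_1$ is even. Thus $A_\circ$ has only $k_*-1$ positive zeros. The limit of $d_{r+k_*}$ is negative and all later limits vanish.

If zero is not a pole, then $\hat P_1=uS$ with $S$ even, and $A_\circ$ also has $k_*$ positive zeros. The later limits again vanish. Since $1/w_{k_*}=\sum_{k\le k_*}1/v_k$, it suffices to show that the reciprocal zeros of $A_1$ have a larger sum of squares than those of $S$.

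The function $1/(u-F_\circ)$ has positive residues $\lambda_l$ at the zeros $\hat u_l$ of $\hat P_1$, one of which is zero. Differentiating its partial fraction expansion gives
$$|E_1|^2=\hat P_1^2\sum_l\frac{\lambda_l}{(u-\hat u_l)^2}.$$
Substitute $t=1/u$. Let $\tilde S$, $\tilde A$ and $\tilde E$ be the monic reversals of $S$, $A_1$ and the coefficientwise conjugate of $E_1$. Since $E_1(0)$ is real, $\tilde A$ is the real part of $\tilde E$. For some $\zeta_l>0$,
$$|\tilde E|^2=\tilde S^2\Big(1+\sum_l\frac{\zeta_l^2}{(t-t_l)^2}\Big), \tag{12}$$
where the $t_l$ are the zeros of $\tilde S$. There are at least two of them.

Let $\zeta^2=\sum_l\zeta_l^2$, and let $\beta$ be the sum of $|\operatorname{Im}z|$ over the zeros $z$ of $\tilde E$. Compare the coefficients two degrees below the leading term in (12). This shows that the sum of squared zeros of $\tilde A$, minus that of $\tilde S$, is $\beta^2-\zeta^2$.

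For real $x$, the symmetric improper integral $\int\ln\big(|t-z|^2/(t-x)^2\big)dt$ equals $2\pi|\operatorname{Im}z|$. Strict concavity of the logarithm therefore yields
$$2\pi\beta=\int\ln\Big(1+\sum_l\frac{\zeta_l^2}{(t-t_l)^2}\Big)dt>\sum_l\frac{\zeta_l^2}{\zeta^2}\int\ln\Big(1+\frac{\zeta^2}{(t-t_l)^2}\Big)dt=2\pi\zeta,$$
as required.

**Step 3: the coordinates $k\le r$ converge.** Divide $x_1,\dots,x_r$ into groups within which the ratios have finite positive limits. Consider a group $r_1<k\le r_2$. Put $X=x_{r_2}$ and $\xi_l=\lim x_l/X\in[-\infty,\infty]$, and fix $s>0$.

The function $E/\phi$ has no zeros or poles in the upper half-plane and is positive on the positive imaginary axis. By the Poisson formula, its value at $isX$ is $e^H$, where
$$H=\frac1{2\pi}\int\frac{sX}{t^2+s^2X^2}\ln\big(1-F'(t)\big)\,dt. \tag{13}$$
Subadditivity of $\ln(1+\cdot)$ gives
$$0\le XH\le\frac X2\sum_l\ln\frac{x_l^2+(sX+\eta_l)^2}{x_l^2+s^2X^2}=\sum_l\frac{\eta_ls}{\xi_l^2+s^2}+o(1). \tag{14}$$
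Terms with infinite $\xi_l$ are read as zero.

At $u=isX$, (11) gives $A/\phi=\frac12\big(e^H+(1-F')e^{-H}\big)$ and $\hat P/(u\phi)=1-F/u$. Both $F'$ and $F/u$ are of order at most $X^{-2}$ there. Expanding and using symmetry,
$$X^2\Big(\frac{uA}{\hat P}-1\Big)=\frac{(XH)^2}2-\sum_l\eta_l^2\frac{\xi_l^2+3s^2}{2(\xi_l^2+s^2)^2}+o(1). \tag{15}$$

With $M=X^{n+1-2r_1}x_1^2\cdots x_{r_1}^2$, we have
$$\hat P^\sharp(sX)/M\to Q(s):=s^{n+1-2r_2}\prod_{r_1<k\le r_2}(s^2+\xi_k^2).$$
By (14) and (15), the polynomials $X^2[(uA)^\sharp-\hat P^\sharp](sX)/M$ are bounded at each $s>0$. Their degrees are bounded, so along a further subsequence they converge coefficientwise. The limit is $\psi Q$, where $\psi$ is the limit of (15) and is an even rational function.

For $k$ in the group, $w_k/X^2$ is the ratio of the coefficients of $s^{n+1-2k}$ and $s^{n+3-2k}$ in the rescaled polynomial. Both coefficients are positive in $Q$. Hence $d_k$ converges to the derivative of this ratio at $Q$ in the direction $\psi Q$. If all weights with finite $\xi_l$ tend to zero, then $\psi=0$ and these limits vanish.

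Thus $d$ converges, and the claim holds when $F_\circ\ne0$.

**Step 4: the sign when $F_\circ=0$.** Since $\sum_l\eta_l^2=1$, some group has a nonzero limiting weight. Take the last such group. By Steps 1 and 3, $d_k\to0$ for $k>r_2$.

Let $k$ now range over the members of this group with $\bar\eta_k:=\lim\eta_k>0$. Put
$$\tau^2=\sum_k\bar\eta_k^2/\xi_k^4,\qquad \alpha_k=\bar\eta_k^2/(\xi_k^4\tau^2).$$
The $\alpha_k$ sum to one, so concavity gives
$$\ln(1-F'(t))\ge\sum_k\alpha_k\ln\Big(1+\frac{\eta_k^2}{\alpha_k(t-x_k)^2}\Big).$$
The integrand of (13) is even. Apply this bound on $t>0$, shift each integral by $x_k$, and use dominated convergence. We obtain
$$\lim XH\ge2s\sum_k\frac{\sqrt{\alpha_k}\,\bar\eta_k}{\xi_k^2+s^2}=2\tau s+o(s)\qquad(s\to0).$$

By (14), $(\lim XH)/s$ is also bounded near zero. So (15) gives an expansion $\psi=\psi_0+\psi_1s^2+\cdots$ with
$$\psi_1\ge2\tau^2-\tau^2>0.$$
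The coefficient ratio that represents $X^2/w_{r_2}$ has derivative $\psi_1$ at $Q$ in the direction $\psi Q$. Hence $\lim d_{r_2}<0$, and the limit of $d$ is descending. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 An Identity for One Iteration

Let $T$ be regular, with the notation (6). Put $\kappa_l=c_l^2/p_l$ and $\kappa=\sum_l\kappa_l$. For $R=T+\epsilon I$, define
$$\Pi_+=A(U)/U^n,\qquad \kappa_+=\mathsf y(B)/\sqrt{h_n}.$$
Whenever Lemma 1 applies, these are the values of $\Pi$ and $\kappa$ at the next iterate. Since $K(u_l)\le1/p_l$, (5) and (7) give
$$|\kappa_+|\le\sum_l\sqrt{\kappa_l}\le\sqrt{n\kappa}. \tag{16}$$

We also have
$$\epsilon\|\phi_n\|^2\le h_n\le\epsilon\|P\|^2,\qquad (1+|u_l|)\|L_l\|\le C\|P\|. \tag{17}$$
The upper bound on $h_n$ holds because $\phi_n$ minimizes the $\mu$-norm among monic polynomials. The last inequality follows by compactness: the product of unit-norm polynomials from $\mathcal P_1$ and $\mathcal P_{n-1}$ has norm bounded below.

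Orthogonality of $\phi_n$ to $L_l$ reads $p_l\phi_n(u_l)P'(u_l)=-\epsilon\langle\phi_n,L_l\rangle$. By (7) and $\mathsf y(\phi_n)=0$,
$$\phi_n(U)/U^n=\Pi+U^{-2}\sum_lc_lu_l\phi_n(u_l).$$
Moreover, $B(U)=U^{n-1}\mathsf y(B)$. Evaluating (5) at $U$ thus gives
$$\Pi_+^2=\Big(\Pi-\frac\epsilon{\Pi U^2}\sum_l\kappa_lg_lu_l\langle\phi_n,L_l\rangle\Big)^2+\frac{h_n}{U^2}\big(\chi-\kappa_+^2\big), \tag{18}$$
where $\chi=U^{2-2n}\max_{q\in\mathcal P_{n-1}}|q(U)|^2/\|q\|_\mu^2$. Interpolation, Cauchy–Schwarz and symmetry yield
$$0\le\chi\le\sum_l\kappa_l(1+u_l/U)^2=\sum_l\kappa_l(2-g_l). \tag{19}$$
Combining (16)–(19),
$$\Pi_+^2\ge\Pi^2-C\kappa\epsilon\|P\|^2/U^2. \tag{20}$$

*If the right side of (20) is positive, the next iterate is regular.* Indeed, $A(U)$ is then nonzero for every parameter in $(0,\epsilon]$. The zeros of $A$ are real, symmetric and continuous in the parameter. As the parameter tends to zero, $h_nK\to P^2$ and so $A\to P$. The zeros therefore stay in $(-U,U)$, and Lemma 1 applies.

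At the first iteration, $E=(u+i)^n$ and $h_n=\epsilon_0/N$. For large $U$, the iterate $T_1$ is thus regular, with $1-\Pi^2=O(U^{-2})$ and $\kappa$ of order $\epsilon_0^{-1/2}$. We write $\Pi_j$ for the value of $\Pi$ at $T_j$.

### B.2 Proof of Theorem 3

Changing to the normalization (3) multiplies the schedule by a factor bounded above and below. While the iterates are regular, (16) keeps $\kappa$ bounded, and (10) gives $\|P_j\|^2\le Cj^n$.

Summing (20) gives $\Pi_j^2\ge1-C'/U^2$, where $C'$ depends only on $N$ and the schedule. If $U^2>C'$, induction shows that all iterates are regular. Since $\Pi_j=\prod_{k\le m}(1-v_k(P_j)/U^2)$,
$$v_1(P_j)\le U^2(1-\Pi_j^2)\le C'\qquad\text{for all }j.$$
The estimated frequencies are therefore bounded away from zero, uniformly in $j$ and in small $\Delta$. ∎

### B.3 Proof of Theorem 2

Choose $\epsilon_0$ so that $\kappa=n$ at $T_1$. Afterwards take
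$$\epsilon_j=\theta\,\Pi_j^2/\|P_j\|^2,$$
where $\theta>0$ is a small constant depending on $N$. Constants in Steps 1–3 are independent of $\theta$. By (16) and (20), all iterates are regular and have $\kappa\le n$.

**Step 1: the regularization is a small perturbation.** For $q\in\mathcal P_{n-1}$, interpolation and (17) give $\|q\|\le C\|P\|\Pi^{-1}\sum_l|c_lq(u_l)|$. Hence
$$\epsilon\|q\|^2\le C\theta\sum_lp_l|q(u_l)|^2. \tag{21}$$
For $q=P-\phi_n$, orthogonality gives $\|q\|_\mu^2=\epsilon\langle P,q\rangle$. So (21) implies
$$\|P-\phi_n\|\le C\theta\|P\|,\qquad h_n=\epsilon\langle P,\phi_n\rangle=\theta\Pi^2(1+O(\theta)).$$

Put $\sigma_l=-u_l\langle P,L_l\rangle/\|P\|^2$, which is $O(1)$ by (17). Then (18) and (19) give
$$\frac{\Pi_+^2}{\Pi^2}\le1+\frac\theta{U^2}\Big[\sum_l\kappa_l(2g_l\sigma_l+2-g_l)-\kappa_+^2+O(\theta)\Big]. \tag{22}$$

**Step 2: $\Pi$ decreases when $\kappa_+$ is near $n$.** We have $\sigma_l=1-\langle P,uL_l\rangle/\|P\|^2$ and
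$$u\sum_lg_lL_l=uP'+U^{-2}u^2(nP-uP').$$
By parity, $u^2(nP-uP')$ lies in $\mathcal P_n$, and its norm is $O(\|P\|)$. Integration by parts gives $\langle P,uP'\rangle\ge-\frac12\|P\|^2$, because the density of $\nu$ decreases in $|u|$. Therefore
$$\sum_l(2g_l\sigma_l+2-g_l)-n^2\le3n+1-n^2+O(U^{-2})\le-3+O(U^{-2}),$$
where we used $n\ge4$.

From (16) and $\kappa\le n$, we also have $\sum_l(1-\sqrt{\kappa_l})^2\le2(n-\kappa_+)$. For small $\theta$ and large $U$, (22) consequently gives
$$\ln\frac{\Pi_+^2}{\Pi^2}\le\frac\theta{U^2}\Big(-2+C\sqrt{n-\kappa_+}\Big). \tag{23}$$

**Step 3: $\kappa_+$ is near $n$ on average.** Let $G$ be the Gram matrix of $1,u,\dots,u^{n-1}$ for the measure $\sum_lp_l\delta_{u_l}$, and let $G_+$ be that of the next iterate. By (21), the Gram matrix for $\mu$ is at most $(1+C\theta)G$. Using (4), (8) and the arithmetic-geometric mean inequality,
$$(1+C\theta)\kappa_+\ge\operatorname{tr}(G^{-1}G_+)\ge n\big(\det G_+/\det G\big)^{1/n}.$$
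It follows that
$$n-\kappa_+\le n\ln(n/\kappa_+)\le C\theta+\ln\det G-\ln\det G_+.$$

At $T_1$ we have $\det G=O(1)$. At every iterate, $p_l\ge\Pi^2/(nP'(u_l)^2)$, so
$$\det G=\prod_lp_l|P'(u_l)|\ge(\Pi^2/n)^n(2U)^{-n(n-1)}.$$
Over the steps from $T_1$ to $T_{J+1}$, the average of $n-\kappa_+$ is therefore at most
$$C\theta+CJ^{-1}\ln(U/\Pi_{J+1}). \tag{24}$$

**Step 4: summation.** Let $J\ge\theta^{-1}\ln U$, and suppose that $\Pi_{J+1}>e^{-\theta J/(2U^2)}$. Then (24) is at most $C\theta$. Summing (23) and applying Cauchy–Schwarz gives
$$\ln\Pi_{J+1}^2\le\theta JU^{-2}\big(-2+C\sqrt\theta\big).$$
For sufficiently small $\theta$, this contradicts the supposition. Fix such a $\theta$. Then $\Pi_{J+1}\le e^{-\theta J/(2U^2)}$.

Let $u_*<U$ be the largest node of $T_j$, and put $g=1-u_*^2/U^2$. Then $g\le\Pi_j^{1/m}$. For $j\ge C\Delta^{-2}$, this gives $g\le e^{-cj\Delta^2}\le\frac12$. The corresponding frequency $f_*$ satisfies
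$$0<\pi(f_*-\Delta/2)\le u_*^{-1}-U^{-1}\le g/U\le\pi\Delta g.$$
By symmetry, the same bound holds near $-\Delta/2$.

Finally, apply the formula for $\mathsf y$ in (3) to any smooth real function $q$. The Lagrange remainder gives
$$\Big|\mathsf y(q)-\sum_lc_lq(u_l)\Big|\le\frac{U\Pi_j}{n!}\max_{[-U,U]}|q^{(n)}|\to0.$$
The amplitude of $\boldsymbol a(f_l)$ in the estimated decomposition is $c_l(u_l-i)^n$. The estimated line spectrum therefore converges to the true one as a distribution. ∎

## References

[1] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[2] G. Tang, B. N. Bhaskar, P. Shah and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[4] M. Ferreira Da Costa and W. Dai, "A tight converse to the spectral resolution limit via convex programming," *Proc. ISIT*, 2018.

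[5] Z. Yang and L. Xie, "Achieving high resolution for super-resolution via reweighted atomic norm minimization," *Proc. ICASSP*, 2015; arXiv:1410.4319.

[6] Z. Yang and L. Xie, "Enhancing sparsity and resolution via reweighted atomic norm minimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] M. Fazel, H. Hindi and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," *Proc. American Control Conf.*, 2003.

[8] E. J. Candès, M. B. Wakin and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[9] C. Kümmerle, C. Mayrink Verdun and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," arXiv:2012.12250.

[10] C. Kümmerle, T. Masak and D. Stöger, "Tight majorizations and convergence rates of nuclear norm minimization IRLS," arXiv:2608.23765.

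[11] A. Y. Aravkin, J. V. Burke and D. He, "IRLS for sparse recovery revisited: Examples of failure and a remedy," arXiv:1910.07095.

[12] S. Krämer, "Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares," arXiv:2106.14644.

[13] X. He, P. Liu and J. Wang, "Two-point resolution in spectral super-resolution," arXiv:2605.04601.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[15] N. I. Achieser, *Theory of Approximation*, Ungar, 1956.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed., AMS, 1980.
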